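\documentclass[12pt]{article}
\usepackage{mathrsfs}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Cl}{\mathscr{C}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\osc}{osc}
\newcommand{\head}[1]{\par\medskip{\bf #1}\quad}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\title{A characterization of compact classes of domains under Hausdorff distance and a sharp capacity condition for shape optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a bounded domain of $\R^k$, $k\ge2$, we characterize the classes of nonempty open sets with at most $N$ components that are compact under the complementary Hausdorff distance. They are the closed classes with a common inradius bound and a common modulus of connectedness. Yang's compactness theorem for $\Cl_{M,R}$ is the sufficiency for $N=1$ and a linear modulus. We also show that, for every $M>1$, every subdomain containing a ball of radius $R$ belongs to $\Cl_{M,R}$ after a discrete set is removed.

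Finally we impose on $\Cl_{M,R}$, with $R$ below the inradius of the container, a normalized nondecreasing lower bound $h(r)$ for the local capacity of the complement. The Dirichlet tracking problem then has a solution for all data if and only if $\int_0^1h(r)r^{1-k}dr=\infty$. The sufficiency is essentially due to Bucur and Zol\'esio, and we prove the necessity. The case $h=0$ shows that the existence theorem stated by Yang for $\Cl_{M,R}$ is false.
\end{abstract}

\section{Introduction}

Existence of optimal shapes is usually obtained by restricting the admissible open sets. The classical restrictions concern the regularity of the boundary \cite{Ch}, the capacity of the complement \cite{BZ1,BZ2} or, in the plane, the number of holes \cite{Sv}; see the books \cite{BB,HP}. Two things have to be checked: the class must be compact under the Hausdorff distance, and the state equation must pass to the limit. Yang \cite{Y} proposed a restriction of another kind, a quantitative form of connectedness, and proved that it defines a compact class.

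In this paper we replace Yang's sufficient condition for compactness by a necessary and sufficient one. We then show that his condition says nothing about the state equation beyond connectedness, and we find how much capacity must be added to it to guarantee an optimal shape.

Throughout, $k\ge2$ and $B^*\subset\R^k$ is a bounded domain (a domain is a nonempty connected open set). We write $B(x,r)$ for an open ball and $d_\Omega(x)=\dist(x,\R^k\setminus\Omega)$. The family $\mathscr O$ of open subsets of $B^*$ carries the metric $\rho$, where $\rho(\Omega_1,\Omega_2)$ is the Hausdorff distance between $\overline{B^*}\setminus\Omega_1$ and $\overline{B^*}\setminus\Omega_2$.

Let $A$ be a symmetric matrix with entries in $L^\infty(B^*)$ and $\langle A\xi,\xi\rangle\ge\alpha|\xi|^2$, where $\alpha>0$. Put $\mathscr A=\operatorname{div}(A\nabla\,\cdot)$. For $f\in H^{-1}(B^*)$ and $\Omega\in\mathscr O$, the state $u_\Omega\in H^1_0(\Omega)$, extended by zero, is defined by
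\begin{equation}\label{state}
\int\langle A\nabla u_\Omega,\nabla\phi\rangle\,dx=\langle f,\phi\rangle\qquad\text{for all }\phi\in H^1_0(\Omega).
\end{equation}
For a class $\Cl\subset\mathscr O$ and $g\in L^2(B^*)$ we consider the problem
$$\inf_{\Omega\in\Cl}\ \frac12\int_{B^*}|u_\Omega-g|^2dx.\eqno{(P)}$$

We now define the classes. A \emph{modulus} is a continuous nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. Let $N\ge1$ be an integer. An open set $\Omega$ has \emph{property $(C^N_\omega)$} if for all $x_0,\dots,x_N\in\Omega$ there are indices $i\ne j$ and a connected compact set $K$ containing $x_i$ and $x_j$ such that
$$d_\Omega\ge\omega\Big(\min_{0\le l\le N}d_\Omega(x_l)\Big)\quad\text{on }K.$$
For $R>0$ put
$$\Cl^N_{\omega,R}=\{\Omega\in\mathscr O;\ \Omega\text{ contains a ball of radius }R\text{ and has property }(C^N_\omega)\}.$$
Yang's class $\Cl_{M,R}$, $M>1$, is the case $N=1$, $\omega(t)=t/M$. Its compactness is the main theorem of \cite{Y}.

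\head{Theorem 2.1}{\it Every class $\Cl^N_{\omega,R}$ is compact under $\rho$ and consists of nonempty sets with at most $N$ components. Conversely, every compact class in $\mathscr O$ of nonempty sets with at most $N$ components is contained in $\Cl^N_{\omega,R}$ for some $\omega$ and $R$.}

\medskip
Linear moduli are not enough for the converse, nor is any countable family of moduli (Remark 2.1). The situation changes if sets of zero capacity are disregarded.

\head{Theorem 2.2}{\it Let $M>1$ and let $G\subset B^*$ be a domain containing $B(x_0,R)$. There is a set $E\subset G\setminus B(x_0,R)$ with no accumulation point in $G$ such that $G\setminus E\in\Cl_{M,R}$.}

\medskip
Since $H^1_0(G\setminus E)=H^1_0(G)$, the single compact class $\Cl_{M,R}$ produces the states of all subdomains of $B^*$ that contain a ball of radius $R$, however close $M$ is to $1$.

Further particular compact classes have been studied since \cite{Y}. We mention those of Guo and Yang \cite{GY}, and the classes of uniform domains of Hinz, Rozanova-Pierrat and Teplyaev \cite{HRT} and of Du, Li and Wang \cite{DLW}, the last for convergence in $L^1$. By Theorem 2.1, every $\rho$-compact class of domains is a closed subclass of one of ours. A necessary and sufficient condition for a different property, the convergence of the boundaries, was given by Holzleitner \cite{Ho}.

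We turn to existence. For a compact subset $K$ of a ball $V$, let
$$\capa(K,V)=\inf\Big\{\int|\nabla\phi|^2dx;\ \phi\in C_0^\infty(V),\ \phi\ge1\text{ on }K\Big\},$$
extended to other sets in the usual way. A \emph{gauge} is a nondecreasing function $h:(0,1]\to[0,\infty)$ such that
$$h(r)\le\theta_kr^{k-2},\qquad\theta_k=\capa(\overline{B(0,1/4)},B(0,3)).$$
An open set $\Omega$ has \emph{property $(T_h)$} if
$$\capa\big(\overline{B(x,r)}\setminus\Omega,\,B(x,2r)\big)\ge h(r)\qquad\text{for all }x\in\R^k\setminus\Omega,\ 0<r\le1.$$
The normalization by $\theta_k$ ensures that balls have this property. For $h=0$ it is no restriction.

\head{Theorem 3.1}{\it Let $N\ge1$ and $0<R<\max d_{B^*}$. Let $\omega$ be a modulus with $\omega(t)\le t/M$ for some $M>1$, and let $h$ be a gauge. The class $\Cl$ of all $\Omega\in\Cl^N_{\omega,R}$ with property $(T_h)$ is nonempty and compact. Moreover:

{\rm(a)} If $\int_0^1h(r)r^{1-k}dr=\infty$, then for every $f\in H^{-1}(B^*)$ the map $\Omega\mapsto u_\Omega$ is continuous from $\Cl$ to $H^1_0(B^*)$, and $(P)$ has a solution for every $g\in L^2(B^*)$.

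{\rm(b)} If $\int_0^1h(r)r^{1-k}dr<\infty$, then for every $f\in L^\infty(B^*)$ with $f>0$ a.e.\ there is $g\in H^1_0(B^*)$ for which $(P)$ has no solution.}

\medskip
Part (a) is essentially the theorem of Bucur and Zol\'esio on the uniform Wiener condition \cite{BZ2,BB}; we include a short proof for our operators. Our contribution is part (b), which needs no doubling or continuity of $h$. With $h=0$ it disproves \cite[Theorem 3.1]{Y}, which asserts that $(P)$ always has a solution in $\Cl_{M,R}$. The argument there infers $u\in H^1_0(\Omega)$ from $u=0$ outside $\overline\Omega$, and this fails for slit domains.

Nonexistence without geometric constraints is classical \cite{BD}. It rests on the homogenization of small holes \cite{CM}, and for $h=0$ our example is a periodic sieve of that kind. For general $h$ we shrink the pieces of a finite stage of a Cantor set. Kalmykov and Kovalev \cite{KK} use a similar shrinking to show the sharpness of a criterion for the Hausdorff continuity of capacity. Bucur \cite{Bu} characterizes the sequences of open sets along which the states converge uniformly. For (b) a failure of continuity is not enough: we must show that the limit of the states is not the state of any admissible set.

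\section{Compactness of $\Cl^N_{\omega,R}$}

The following facts are standard; see \cite[Chapter 2]{HP}.

\head{Lemma 2.1}{\it The space $(\mathscr O,\rho)$ is compact, and $\rho(\Omega_1,\Omega_2)=\sup|d_{\Omega_1}-d_{\Omega_2}|$. An increasing sequence in $\mathscr O$ converges to its union. Every sequence of nonempty connected compact subsets of $\overline{B^*}$ has a subsequence converging in the Hausdorff distance to a connected compact set.}

\head{Proof of Theorem 2.1}

$1^\circ$. \emph{Compactness.} Property $(C^N_\omega)$ puts two of any $N+1$ points in one component, so there are at most $N$ components. By Lemma 2.1 it remains to show that the class is closed.

Let $\Omega_n\in\Cl^N_{\omega,R}$ converge to $\Omega$. Then $\max d_\Omega=\lim\max d_{\Omega_n}\ge R$. Given $x_0,\dots,x_N\in\Omega$, we have
$$t_n=\min_ld_{\Omega_n}(x_l)\to t=\min_ld_\Omega(x_l)>0.$$
Along a subsequence there are fixed indices $i\ne j$ and connected compact sets $K_n\ni x_i,x_j$ with $d_{\Omega_n}\ge\omega(t_n)$ on $K_n$. We may assume that $K_n$ converges to a connected compact set $K$. Then $x_i,x_j\in K$, and the uniform convergence of $d_{\Omega_n}$ gives $d_\Omega\ge\omega(t)$ on $K$.

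$2^\circ$. \emph{The converse.} Let $\mathscr K$ be a nonempty compact class as in the statement. The function $\Omega\mapsto\max d_\Omega$ is continuous and positive on $\mathscr K$. Let $R$ be its minimum.

We claim that for each $t>0$ there is $s(t)>0$ with the following property. If $\Omega\in\mathscr K$ and $d_\Omega(x_l)\ge t$ for $0\le l\le N$, then for some $i\ne j$ the points $x_i,x_j$ lie in a connected compact subset of $\{d_\Omega\ge s(t)\}$.

Otherwise, for each $n$ the value $1/n$ fails for some $\Omega_n\in\mathscr K$ and points $x^n_0,\dots,x^n_N$. Along a subsequence, $\Omega_n\to\Omega\in\mathscr K$ and $x^n_l\to x_l$, with $d_\Omega(x_l)\ge t$. For some $i\ne j$ the points $x_i,x_j$ lie in one component of $\Omega$. They are therefore joined by a path on which $d_\Omega\ge3\epsilon$, for some $\epsilon>0$. Add to this path the segments $[x_i,x_i^n]$ and $[x_j,x_j^n]$. For large $n$ we have $d_{\Omega_n}\ge\epsilon>1/n$ on the resulting set, a contradiction.

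For $n\ge0$ put $\omega(2^{-n})=\min\{s(2^{-i});\ 0\le i\le n+1\}$. Interpolate linearly between these points, and let $\omega$ be constant on $[1,\infty)$. Then $\omega$ is a modulus. It satisfies $\omega\le s(2^{-n-1})$ on $[2^{-n-1},2^{-n}]$ and $\omega\le s(1)$ on $[1,\infty)$. Hence $\mathscr K\subset\Cl^N_{\omega,R}$.\eop

\head{Remark 2.1}Let $\omega_1,\omega_2,\dots$ be moduli. Take in $B^*$ a row of balls with disjoint closures and decreasing radii $t_j$. Join the $j$th ball to the next by a thin cylinder of radius less than $\min_{i\le j}\omega_i(t_{j+1})$. Testing with the centers shows that this domain has none of the properties $(C^1_{\omega_i})$. In particular, with $\omega_i(t)=t/i$, it belongs to no class $\Cl_{M,R}$.

\medskip
The rest of this section proves Theorem 2.2. We start from an open set close to the ball and enlarge it by two operations: drilling thin parallel tubes into a cube of the complement, and replacing a wall by a fine net of points. Each operation is done at so small a scale that it hardly changes the constant in Yang's condition.

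Fix $G$ and $M$, take $x_0=0$, and write $B=B(0,R)$. A \emph{box} is a product of $k$ compact intervals, possibly single points, with dyadic rational endpoints. It is \emph{flat} if its interior is empty. We call a closed set $F\subset\R^k$
\begin{itemize}
\item \emph{cubical} if $F\supset\R^k\setminus G$ and $F\cap\Pi$ is a finite union of boxes for every box $\Pi\subset G$;
\item \emph{$\lambda$-rooted}, where $\lambda\ge1$, if every $x\notin F$ is joined to the center of $B$ by a path on which $\dist(\cdot,F)\ge\dist(x,F)/\lambda$;
\item \emph{admissible} if it is cubical, disjoint from $B$, and $\lambda$-rooted for some $\lambda<M$.
\end{itemize}
If $F$ is admissible then $\R^k\setminus F\in\Cl_{M,R}$, because any two points can be joined through the center of $B$.

\head{Lemma 2.2}{\it An admissible set exists.}

\head{Proof}Put $a=R/(1+\sqrt k)$ and choose $\epsilon\in(0,a)$ with $(1-\epsilon/a)^{-1}<M$. For $p\in\partial B\cap G$, the compact set $\{(\tau_1p_1,\dots,\tau_kp_k);\ 0\le\tau_i\le1\}$ lies in $B\cup\{p\}$. Hence it is contained in the interior $O_p$ of a box such that
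$$O_p\setminus B\subset B\big(p,\min\{\epsilon,d_G(p)/2\}\big).$$
Cover each compact set $\{p\in\partial B;\ 2^{-n-1}\le d_G(p)\le2^{-n}\}$, $n\in\Z$, by finitely many $O_p$ with $p$ in that set. Let $U$ be the union of $B$ and all the chosen $O_p$. Then
$$\overline B\cap G\subset U\subset G\cap B(0,R+\epsilon).$$
We show that $F=\R^k\setminus U$ is admissible.

Since $d_G\le\frac32d_G(p)$ on $O_p\setminus B$, a compact subset of $G$ meets only finitely many of the chosen sets $O_p\setminus B$. If $\Pi\subset G$ is a box, the compact set $F\cap\Pi$ misses $\overline B$. Divide $\Pi$ into boxes so small that those meeting $F$ miss $\overline B$. In each of the latter, $F$ is the complement of finitely many $O_p$. So $F$ is cubical.

Let $x\in U$ and $r=d_U(x)$. If $r\ge a$, we use $|x|+r\le R+\epsilon$. On the segment $[x,0]$ it gives $d_U\ge R-|x|\ge(1-\epsilon/a)r$.

Suppose $r<a$. Move each coordinate with $|x_i|>r$ toward zero until its absolute value is $r$. The set $U$ is mapped into itself when the coordinates are multiplied by any numbers $\tau_i\in[0,1]$. If $y$ is a point of the path and $|v|<r$, then $y+v$ arises in this way from $x+v\in U$. Hence $d_U\ge r$ on the path. Its endpoint has norm at most $\sqrt k\,r$, so $d_U\ge R-\sqrt k\,r\ge r$ on the segment from there to $0$.\eop

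\head{Lemma 2.3}{\it Let $F$ be $\lambda$-rooted, let $F'\subset F$ be closed, and write $d=\dist(\cdot,F)$, $d'=\dist(\cdot,F')$. Suppose that $0<\epsilon<a$ and $d'\le d+\epsilon$. Suppose also that each $x$ with $d(x)<d'(x)<a$ is joined, by a path on which $d'\ge d'(x)$, to a point $y$ with $d(y)\ge d'(x)$. Then $F'$ is $\lambda(1-\epsilon/a)^{-1}$-rooted.}

\head{Proof}Note that $d'\ge d$. Let $x\notin F'$. If $d'(x)=d(x)$ or $d'(x)\ge a$, then $d(x)\ge(1-\epsilon/a)d'(x)$, and we use the path from $x$ given by the rootedness of $F$. Otherwise we go first to $y$ and use the path from $y$.\eop

Let $F$ be cubical and $\Pi\subset G$ a box. Fix a box $\Pi^+\subset G$ containing $\Pi$ in its interior, and write $F\cap\Pi^+$ as a finite union of boxes. We call $\eta=2^{-n}$ a \emph{mesh} for $(F,\Pi)$ if $\dist(\Pi,\partial\Pi^+)\ge2\eta$ and the vertices of $\Pi$ and of these boxes lie in $\eta\Z^k$. All sufficiently small $\eta=2^{-n}$ are meshes. We write $x=(x_1,x')$.

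\head{Lemma 2.4}{\it Let $\eta$ be a mesh for $(F,\Pi)$, let $c\in\eta\Z$, and suppose $\dist((c,x'),\Pi)\le\eta/2$. For either sign, the function
$$t\mapsto\min\{\dist((c\pm t,x'),F),\ \eta/2\}$$
is nondecreasing on $[0,\eta/2]$.}

\head{Proof}The moving point stays within $\eta$ of $\Pi$, so only $F\cap\Pi^+$ matters. It is therefore enough to replace $F$ by one box $I\times Y$, where the interval $I$ has endpoints in $\eta\Z$. By symmetry take the sign $+$. Either $I\subset(-\infty,c]$, or $I\supset[c,c+\eta]$, or $I\subset[c+\eta,\infty)$. In these three cases the distance to $I\times Y$ is respectively nondecreasing, constant, and at least $\eta/2$.\eop

\head{Lemma 2.5}{\it Let $F$ be admissible, and let the boxes $Q,Q^-\subset G$ be distinct congruent cubes with a common $(k-1)$-face. Suppose that $Q\subset F$ and that $F\cap Q^-$ has empty interior. Then there is an admissible $F'\subset F$ such that $F'\cap Q$ has empty interior and $F\setminus F'\subset\inte(Q\cup Q^-)$.}

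\head{Proof}In this proof we make a dyadic translation, and permute and reflect the axes, so that $Q=[0,L]^k$ and $Q^-=Q-Le_1$. The set $F_0=\overline{F\setminus Q}$ is cubical. Let $\eta\le L$ be a mesh for both $(F,Q)$ and $(F_0,Q)$, and let $\delta=2^{-n}\eta$ with $n\ge2$. Let $q$ run over the open cubes of the grid $\delta\Z^{k-1}$ in $[0,L]^{k-1}$, and put
$$F'=F\setminus\bigcup_q\big((-\eta,L)\times q\big).$$
This set is closed and cubical, and $F'\cap Q$ has empty interior.

A point of $(-\eta,0)\times q$ has no coordinate in $\eta\Z$. If it belonged to $F$, then $F\cap Q^-$ would contain a cube of side $\eta$, which is excluded. Therefore
$$F\setminus F'=\bigcup_q\big([0,L)\times q\big),\qquad F=F_0\cup Q,\qquad F'=F_0\cup(F'\cap Q).$$
In the notation of Lemma 2.3 we have $d'\le d+\delta$.

Let $d(x)<d'(x)<\eta/2$. A nearest point of $F$ to $x$ lies in some $[0,L)\times q$, and it is then the projection of $x$ on $Q$. Hence $x'\in q$ and $-\eta/2<x_1<L$. Move the point $(t,x')$ from $t=x_1$ down to $t=-\eta/2$, and call the endpoint $y$. As long as $t\ge0$,
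$$d'(t,x')=\min\{L-t,\dist(x',\partial q)\},$$
which does not decrease during the motion. For $t\le0$ the distance to $F'\cap Q$ increases, and Lemma 2.4 applies to $F_0$. Thus $d'\ge d'(x)$ on the whole segment. At its end, $\dist(y,F_0)\ge d'(y)\ge d'(x)$ and $\dist(y,Q)=\eta/2$, so $d(y)\ge d'(x)$.

If $F$ is $\lambda$-rooted with $\lambda<M$, Lemma 2.3 shows that $F'$ is $\lambda(1-2\delta/\eta)^{-1}$-rooted. For large $n$ this constant is less than $M$.\eop

\head{Lemma 2.6}{\it Let $F=F_0\cup S$ be admissible, where $F_0$ is cubical and $S\subset G$ is a flat box. Then $F_0\cup T$ is admissible for some finite set $T\subset S$ of dyadic points.}

\head{Proof}We may assume $S\subset\{x_1=c\}$. Let $\eta$ be a mesh for $(F_0,S)$, and put $\delta=2^{-n}\eta$, $T=S\cap\delta\Z^k$ and $F'=F_0\cup T$. Then $F'$ is cubical and $d'\le d+\sqrt k\,\delta$.

If $d(x)<d'(x)<\eta/2$, then $\dist(x,S)=d(x)<\eta/2$. Move $x$ parallel to $e_1$, away from the hyperplane $\{x_1=c\}$, to a point $y$ with $|y_1-c|=\eta/2$. If $x_1=c$, either direction will do. The distance to $T$ increases and Lemma 2.4 applies to $F_0$, so $d'\ge d'(x)$ on the segment. Since $\dist(y,S)\ge\eta/2$, we get $d(y)\ge d'(x)$. For large $n$, Lemma 2.3 shows that $F'$ is admissible.\eop

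\head{Proof of Theorem 2.2}

$1^\circ$. \emph{If $F$ is admissible and $K\subset G$ is compact, there is an admissible $F'\subset F$ such that $F'\cap K$ is finite.}

Since $G$ is connected, $K\cup\{0\}$ lies in a domain $V$ with $\overline V\subset G$. Let $W$ be the union of the closed cubes of a dyadic grid that meet $V$. If the grid is fine enough, then $K\subset\inte W$, $W\subset G$, and one of the cubes lies in $B$. Subdivide the cubes further, so that each either lies in $F$ or meets $F$ in a set with empty interior. As $V$ is connected, we can number them $Q_1,\dots,Q_p$ so that $Q_1\subset B$ and each later cube shares a $(k-1)$-face with an earlier one.

Go through the cubes in this order. Whenever $Q_i$ lies in the current admissible set, apply Lemma 2.5 with $Q=Q_i$ and with an earlier neighbor as $Q^-$. This leaves the later cubes unchanged. We arrive at an admissible $\widetilde F\subset F$ such that $\widetilde F\cap W$ is a union of flat boxes $S_1,\dots,S_l$. Then
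$$\widetilde F=(\widetilde F\setminus\inte W)\cup S_1\cup\dots\cup S_l,$$
and $\widetilde F\setminus\inte W$ is cubical. By Lemma 2.6 we may replace the $S_i$, one at a time, by finite sets. The resulting set $F'$ has only finitely many points in $\inte W$.

$2^\circ$. \emph{Passage to the limit.} By Lemma 2.2 and step $1^\circ$ there are admissible sets $F_1\supset F_2\supset\cdots$ such that $F_n\cap\{d_G\ge1/n\}$ is finite. The sets $\R^k\setminus F_n\in\Cl_{M,R}$ increase to an open set $\Omega$ with $B\subset\Omega\subset G$. By Lemma 2.1 and Theorem 2.1, $\Omega\in\Cl_{M,R}$. The set $E=G\setminus\Omega$ has only finitely many points in each compact subset of $G$.\eop

\head{Remark 2.2}Since $k\ge2$, the countable set $E$ has zero capacity, and so $u_{G\setminus E}=u_G$ for every $f$. Hence $(P)$ has the same infimum on $\Cl_{M,R}$ as on the class of all subdomains of $B^*$ containing a ball of radius $R$. It is attained in one class if and only if it is attained in the other.

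\section{Existence of optimal shapes}

For part (a) of Theorem 3.1 we use Maz'ya's boundary estimate, in the following form; see \cite[Theorems 6.18 and 6.27]{HKM}.

\head{Lemma 3.1}{\it Let $\Omega\in\mathscr O$ and $v\in H^1(\Omega)\cap C(\overline\Omega)$. Let $\mathscr Aw=0$ in $\Omega$, with $w-v\in H^1_0(\Omega)$. Let $z\in\partial\Omega$, put $\kappa(t)=\capa(B(z,t)\setminus\Omega,B(z,2t))$, and suppose $\int_0^1\kappa(t)t^{1-k}dt=\infty$. Then for $0<r\le s$,
$$\sup_{\Omega\cap B(z,r)}|w-v(z)|\le\osc_{\overline\Omega\cap\overline{B(z,2s)}}v+\Big(\osc_{\overline\Omega}v\Big)\exp\Big(-c\int_r^s\kappa(t)t^{1-k}dt\Big),$$
where $c>0$ depends only on $k$, $\alpha$ and $\|A\|_\infty$.}

\medskip
For part (b) we use Cantor sets in a hyperplane. Let $S\subset\{x_k=0\}$ be a closed $(k-1)$-dimensional cube of side $\ell$, and put $\ell_j=2^{-j}\ell$. Let ${\bf m}=(m_j)_{j\ge0}$ be a positive sequence with $m_{j+1}\in\{m_j,2^{1-k}m_j\}$.

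Generation $0$ consists of $S$. To form generation $j+1$, divide each cube of generation $j$ into $2^{k-1}$ closed cubes of side $\ell_{j+1}$. Keep all of them if $m_{j+1}=2^{1-k}m_j$, and keep one of them if $m_{j+1}=m_j$. Thus generation $j$ has $m_0/m_j$ cubes. Let $K({\bf m})$ be the set of points that lie in a cube of every generation.

\head{Lemma 3.2}{\it There is $c_0=c_0(k)>0$ with the following property. If $Q$ is a cube of generation $j$ and $V\supset Q$ is an open ball of radius at most $8\sqrt k\,\ell_j$, then}
$$\capa(K({\bf m})\cap Q,V)\ge c_0\,m_j\Big(\sum_{i\ge j}m_i\ell_i^{2-k}\Big)^{-1}.$$

\head{Proof}Put mass $m_n$ at the center of each descendant of $Q$ of generation $n$, and let $\sigma$ be a weak limit point of these measures. It has mass $m_j$ and is carried by $K({\bf m})\cap Q$. For $i\ge j$, an open ball of radius $s\le\ell_i$ meets at most $3^{k-1}$ cubes of generation $i$. Hence $\sigma(B(y,s))\le3^{k-1}m_i$.

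Put $L=16\sqrt k\,\ell_j$. For $z\in V$ we have $V\subset B(z,L)$, so the Green function of the Laplacian in $V$ satisfies $G_V(y,z)\le C\int_{|y-z|}^Ls^{1-k}ds$. By Fubini's theorem,
$$\int G_V(y,z)\,d\sigma(z)\le C\int_0^L\sigma(B(y,s))s^{1-k}ds\le C'\sum_{i\ge j}m_i\ell_i^{2-k},$$
where $C$ and $C'$ depend only on $k$. The lemma follows, because the capacity of a compact set is at least the mass of any measure on it whose Green potential is at most $1$.\eop

\head{Proof of Theorem 3.1}Note first that $\Cl_{M,R}\subset\Cl^N_{\omega,R}$, since $\omega(t)\le t/M$.

$1^\circ$. \emph{The class $\Cl$ is nonempty and compact.}

Let $U$ be a ball and $d_U(x)\le r/2$, where $0<r\le1$. Then $\overline{B(x,r)}\setminus U$ contains a closed ball $\overline{B(z,r/4)}$, and $B(x,2r)\subset B(z,3r)$. Thus
\begin{equation}\label{ball}
\capa(\overline{B(x,r)}\setminus U,B(x,2r))\ge\theta_kr^{k-2}\ge h(r)\qquad\text{if }d_U(x)\le r/2.
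\end{equation}
In particular, every ball of radius $R$ in $B^*$ belongs to $\Cl$.

By Theorem 2.1 it remains to see that $(T_h)$ passes to limits. Let $\Omega_n\in\Cl$ converge to $\Omega$, and let $x\notin\Omega$. There are $x_n\notin\Omega_n$ with $x_n\to x$. Put
$$E_n=\{z;\ |z|\le r,\ x_n+z\notin\Omega_n\},\qquad E=\{z;\ |z|\le r,\ x+z\notin\Omega\}.$$
Every limit point of a sequence $z_n\in E_n$ lies in $E$. So each neighborhood of $E$ contains $E_n$ for large $n$, and
$$\capa(E,B(0,2r))\ge\limsup_n\capa(E_n,B(0,2r))\ge h(r).$$

$2^\circ$. \emph{Proof of} (a).

By (\ref{state}), the linear maps $f\mapsto u_\Omega$ are bounded from $H^{-1}(B^*)$ to $H^1_0(B^*)$ uniformly in $\Omega$. By density it suffices to prove continuity for $f\in L^\infty(B^*)$. Extend $A$ by the identity and $f$ by zero, and solve $-\mathscr Av=f$ in a ball containing $\overline{B^*}$. By the De Giorgi--Nash theorem, $v$ is continuous on $\overline{B^*}$.

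For $\Omega\in\Cl$, apply Lemma 3.1 to $w=v-u_\Omega$. A cutoff and Poincar\'e's inequality give, for $0<t\le1$,
$$\kappa(t)\ge\capa(\overline{B(z,t/2)}\setminus\Omega,B(z,2t))\ge c(k)\,h(t/2).$$
Let $\epsilon>0$. Choosing first $s$ and then $r$ small, we find $r>0$ such that
$$|u_\Omega|\le\epsilon\quad\text{a.e. on }\{d_\Omega<r\},\qquad\text{for all }\Omega\in\Cl.$$

Let $\Omega_n\to\Omega$ in $\Cl$, and let $u$ be a weak limit point of $u_{\Omega_n}$ in $H^1_0(B^*)$. Then $|u|\le\epsilon$ a.e.\ on $\{d_\Omega<r/2\}$. So $(|u|-\epsilon)^+\operatorname{sgn}u$ has compact support in $\Omega$. Letting $\epsilon\to0$ gives $u\in H^1_0(\Omega)$. Each $\phi\in C_0^\infty(\Omega)$ is supported in $\Omega_n$ for large $n$, so (\ref{state}) passes to the limit and $u=u_\Omega$.

The energies $\int\langle A\nabla u_{\Omega_n},\nabla u_{\Omega_n}\rangle dx=\langle f,u_{\Omega_n}\rangle$ converge to that of $u_\Omega$, so the convergence is strong. The cost in $(P)$ is therefore continuous on the compact class $\Cl$, and it attains its minimum.

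\medskip
In the remaining steps $\int_0^1h(r)r^{1-k}dr<\infty$, and we prove (b).

$3^\circ$. \emph{Construction of the sets $\Omega_n$.}

After a translation, $B^*$ contains a ball $U=B(0,R')$ with $R<R'\le MR$. Let $S\subset\{x_k=0\}$ be a cube of side $\ell$ with center $z_0=(R'-\sqrt k\,\ell)e_1$. Put
$$r_j=4\sqrt k\,\ell_j,\qquad b_j=2^kc_0^{-1}h(r_j).$$
We take $\ell$ so small that $2r_0\le1$, $S\subset U\cap\{x_1\ge R\}$, and
\begin{equation}\label{small}
\sum_{j\ge0}b_j\ell_j^{2-k}\le2^{-k-1}.
\end{equation}
This is possible because, by the monotonicity of $h$, the sum is at most $C(k)\int_0^{2r_0}h(r)r^{1-k}dr$. Note that $d_U\le\frac32\sqrt k\,\ell\le r_0/2$ on $S$.

Define $m_0=\ell^{k-2}/4$ and
$$m_{j+1}=\begin{cases}2^{1-k}m_j&\text{if }2^{1-k}m_j\ge b_{j+1},\\ m_j&\text{otherwise.}\end{cases}$$
Since $m_0\ge b_0$ and $(b_j)$ is nonincreasing, we have $m_j\ge b_j$ for all $j$. Put $p_j=m_j\ell_j^{2-k}$. In the first case $p_{j+1}=p_j/2$, and in the second $p_{j+1}<2^{k-1}b_{j+1}\ell_{j+1}^{2-k}$. So in both cases
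$$p_{j+1}\le\tfrac12p_j+2^{k-1}b_{j+1}\ell_{j+1}^{2-k}.$$
Taking partial sums and using (\ref{small}), we obtain
\begin{equation}\label{sum}
\sum_{j\ge0}p_j\le2p_0+2^k\sum_{j\ge1}b_j\ell_j^{2-k}\le1.
\end{equation}

For $n\ge1$, let $n'\ge n$ be the least integer such that
\begin{equation}\label{stop}
m_n\sum_{j=n}^{n'}\ell_j^{2-k}\ge1.
\end{equation}
It exists because $k\ge2$, and $n'>n$ because $p_n<1$. Define a new sequence ${\bf m}^n$ by
$$m^n_j=\begin{cases}m_j&\text{if }j\le n,\\ m_n&\text{if }n\le j\le n',\\ 2^{(1-k)(j-n')}m_n&\text{if }j\ge n',\end{cases}$$
and put
$$K_n=K({\bf m}^n),\qquad\Omega_n=U\setminus K_n.$$
Thus $K_n$ is the union of $m_0/m_n$ cubes of dimension $k-1$ and side $\ell_{n'}$.

Let $p^n_j=m^n_j\ell_j^{2-k}$. The minimality of $n'$ gives $\sum_{j=n}^{n'-1}p^n_j<1$, and hence $p^n_{n'}=2^{k-2}p^n_{n'-1}<2^{k-2}$. For $j\ge n'$ we have $p^n_{j+1}=p^n_j/2$. Together with (\ref{sum}) this yields
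\begin{equation}\label{sumn}
\sum_{j\ge0}p^n_j\le2+2^{k-1}\le2^k.
\end{equation}

$4^\circ$. \emph{The sets $\Omega_n$ belong to $\Cl_{M,R}$.}

They contain $B(0,R)$. Let $x\in\Omega_n$, and write $(x_1,x_k)=(s\cos\vartheta,s\sin\vartheta)$ with $s\ge0$ and $|\vartheta|\le\pi$. Increase $|\vartheta|$ to $\pi$, keeping $s$ and the other coordinates fixed. The norm $|x|$ stays constant. The distance to any $z\in K_n$ does not decrease, because $z_k=0$, $z_1>0$, and the only term of $|x-z|^2$ that varies is $-2sz_1\cos\vartheta$.

From the endpoint, follow the segment to $0$. Along it $d_U$ increases. The segment lies in $\{x_1\le0\}$, so its distance to $K_n$ is at least $R$. Since $d_{\Omega_n}(x)\le R'\le MR$, on the whole path we have
$$d_{\Omega_n}\ge\min\{d_{\Omega_n}(x),R\}\ge d_{\Omega_n}(x)/M.$$
Joining any two points through $0$ gives $\Omega_n\in\Cl_{M,R}$.

$5^\circ$. \emph{The sets $\Omega_n$ have property $(T_h)$.}

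If $x\notin U$, or if $x\in K_n$ and $r\ge r_0$, the required inequality follows from (\ref{ball}). So let $x\in K_n$ and $r_{j+1}\le r<r_j$. Let $Q$ be a cube of generation $j$ of $K_n$ containing $x$. Then $Q\subset\overline{B(x,r)}$, and Lemma 3.2 applies with $V=B(x,2r)$.

If $j\le n'$, then $m^n_j\ge m_j\ge b_j$, and (\ref{sumn}) gives
$$\capa(K_n\cap Q,V)\ge c_02^{-k}b_j=h(r_j)\ge h(r).$$
If $j>n'$, then $\sum_{i\ge j}p^n_i=2p^n_j$, and (\ref{small}) gives
$$\capa(K_n\cap Q,V)\ge\tfrac12c_0\ell_j^{k-2}\ge c_0b_j\ge h(r).$$
Hence $\Omega_n\in\Cl$.

$6^\circ$. \emph{Two estimates for $K_n$.}

The ball $V_0=B(z_0,\frac34\sqrt k\,\ell)$ contains $S$ and lies in $U$. Lemma 3.2 with $j=0$ and (\ref{sumn}) give
\begin{equation}\label{lower}
\capa(K_n,V_0)\ge c_02^{-k}m_0>0\qquad\text{for all }n.
\end{equation}

Next let $z$ be the center of one of the $m_0/m_n$ cubes that make up $K_n$. Consider the continuous function that equals $1$ in $B(z,\sqrt k\,\ell_{n'})$, vanishes outside $B(z,2\sqrt k\,\ell_n)$, and is harmonic in between. By (\ref{stop}), its Dirichlet integral is
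$$C\Big(\int_{\sqrt k\ell_{n'}}^{2\sqrt k\ell_n}s^{1-k}ds\Big)^{-1}=C'\Big(\sum_{j=n}^{n'}\ell_j^{2-k}\Big)^{-1}\le C'm_n,$$
where $C$ and $C'$ depend only on $k$. Let $\chi_n$ be the maximum of these functions. Then $\chi_n$ is Lipschitz, $0\le\chi_n\le1$, $\chi_n=1$ near $K_n$, and $\int|\nabla\chi_n|^2dx\le C'm_0$. Also $\chi_n=0$ where $|x_k|\ge2\sqrt k\,\ell_n$, so $\chi_n\to0$ in $L^2(U)$. Hence for every $\phi\in C_0^\infty(U)$,
\begin{equation}\label{test}
\phi(1-\chi_n)\in H^1_0(\Omega_n),\qquad\phi(1-\chi_n)\to\phi\ \text{ weakly in }H^1_0(U).
\end{equation}

$7^\circ$. \emph{Nonexistence.}

Let $f\in L^\infty(B^*)$ be positive a.e., and put $u_n=u_{\Omega_n}$. Along a subsequence, $u_n$ converges weakly in $H^1_0(U)$ and strongly in $L^2$. Let $g$ be the limit, extended by zero. For this $g$ the infimum in $(P)$ is $0$.

Suppose it is attained, so that $g=u_\Omega$ for some open $\Omega\subset B^*$. Using (\ref{state}) for $\Omega$ and for $\Omega_n$, we get
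$$\int\langle A\nabla g,\nabla g\rangle dx=\int fg\,dx=\lim_n\int fu_n\,dx=\lim_n\int\langle A\nabla u_n,\nabla u_n\rangle dx.$$
Hence $u_n\to g$ strongly in $H^1_0(U)$. By (\ref{test}) we may now test the equation for $u_n$ with $\phi(1-\chi_n)$ and pass to the limit:
$$\int\langle A\nabla g,\nabla\phi\rangle dx=\int f\phi\,dx\qquad\text{for all }\phi\in C_0^\infty(U).$$
Thus $g=u_U$. By the De Giorgi--Nash theorem and the strong maximum principle, $g$ is continuous and positive in $U$. So $\beta=\min_Sg>0$.

Choose $\zeta\in C_0^\infty(V_0)$ with $\zeta=1$ on $S$. The quasi-continuous representative of $u_n\in H^1_0(U\setminus K_n)$ vanishes quasi-everywhere on $K_n$. Therefore $\zeta(g-u_n)/\beta\ge1$ quasi-everywhere on $K_n$, and so (see \cite[Section 3.3]{HP})
$$\capa(K_n,V_0)\le\beta^{-2}\int\big|\nabla\big(\zeta(g-u_n)\big)\big|^2dx\to0.$$
This contradicts (\ref{lower}). Hence $(P)$ has no solution.\eop

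\end{document}
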